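# How closely annihilating polynomials can follow the CG method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Superlinear estimates for the conjugate gradient (CG) method are often derived from the polynomials that vanish at the first $k$ eigenvalues in some fixed ordering. We study the limits of this technique for symmetric positive definite matrices in exact arithmetic. For each initial error there is a random ordering whose annihilating polynomials average to the CG polynomials at all steps at once. Compared with worst-case CG over the first $N$ steps, a suitable random ordering loses at most a factor $N+1$ in root mean square, and this constant is best possible. Every spectrum also has one deterministic ordering that loses only $O(k^{3/2}\log^2k)$ at every step $k$, with an absolute constant; the exponent cannot be less than 1. These are existence results. The usual orderings behave differently: working inwards from the ends of the spectrum can lose an unbounded factor at a fixed step, and the greedy (Leja) ordering can lose an exponential factor. For $n$ eigenvalues continuously distributed over an interval, the order $n$ in the bound of Axelsson and Karátson for reaching the superlinear phase cannot be improved by any inward ordering. It becomes $o(n)$ after reordering, if the eigenvalues do not crowd at the lower end.

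## 1 Introduction

Consider a system $Ax=b$ with a symmetric positive definite matrix, solved by the CG method in exact arithmetic. Let $\Lambda$ be the set of distinct eigenvalues of $A$ (or of the preconditioned matrix) and let $n=|\Lambda|$. Denote by $\pi_k^1$ the set of polynomials of degree at most $k$ with $P(0)=1$, and let $\|P\|_\Lambda=\max_{\lambda\in\Lambda}|P(\lambda)|$. The errors $e_k=x_k-x$ satisfy

$$\frac{\|e_k\|_A}{\|e_0\|_A}\le W_k=W_k(\Lambda):=\min_{P\in\pi_k^1}\|P\|_\Lambda , \tag{1}$$

and for each $k$ some $e_0$ gives equality [9].

A standard way to exhibit the superlinear phase is to arrange the eigenvalues in a sequence $z_1,\dots,z_n$ and to insert in (1) the *annihilating polynomials*

$$P_k(\lambda)=\prod_{j=1}^k\Big(1-\frac{\lambda}{z_j}\Big), \tag{2}$$

see e.g. [1, 8, 16]. Axelsson and Karátson [2] use them to estimate the index $\sigma_n$ from which the superlinear bound is better than the linear one. For eigenvalues that follow a distribution function, they prove $\sigma_n\le c_0n$ with $c_0<1$ under certain integral conditions. They reach their sharpest statements by successively improving the estimate of $\|P_k\|_\Lambda$, while the eigenvalues always stay ordered by decreasing distance from a centre.

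We ask how far the method can go if $\|P_k\|_\Lambda$ is evaluated exactly and the ordering is free. We find that the ordering decides the matter. Every spectrum has an ordering for which (2) follows worst-case CG, through all its phases, up to a factor that is polynomial in $k$ and independent of the matrix (Theorem 4.2). For random orderings we obtain the exact constants (Theorems 3.1 and 4.1). We then construct spectra on which the orderings of [2] and the greedy ordering fail (Section 5), and draw the consequences for $\sigma_n$ (Section 6).

For one prescribed step, the classical argument with Fekete points gives a good set of roots, see Section 2. The sets for different steps, however, are not nested. Nested roots are usually produced as Leja points. On a fixed set of positive capacity these are optimal in the sense of $k$th roots [13] and have subexponential Lebesgue constants [15], but such results are not uniform over finite spectra. Nesting does have a price: on the unit circle it forces the loss of a positive power of $k$ [3]. Potential theory describes $W_k$ for limiting eigenvalue distributions [5], and gives nonasymptotic bounds for a class of distributions [4], using a new polynomial at each step. We know of no earlier estimate for a single ordering that holds for all spectra with a factor polynomial in $k$.

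Our upper bounds combine three known tools: the moment formulas of volume sampling [6, 7], the monotone coupling of determinantal measures due to Lyons [12], and the Kiefer–Wolfowitz theorem [10]. We include their short proofs in the form needed. A related existence result is that every matrix has a row ordering with polynomial growth in Gaussian elimination [14]. We have not compared the proofs, and claim no priority for nested determinantal sampling as a way of choosing pivots.

## 2 Basic estimates and the problem

Let $m=\min\Lambda$ and $M=\max\Lambda$. The Chebyshev polynomial $C_k\in\pi_k^1$ of the interval $[m,M]$ gives the *linear estimate*

$$W_k\le\max_{[m,M]}|C_k|\le 2q^k,\qquad q=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}. \tag{3}$$

For the *superlinear estimate*, one chooses $\varrho>0$ and orders the eigenvalues so that $|z_j-\varrho|$ is nonincreasing. Then

$$\|P_k\|_\Lambda\le 2^k\prod_{j=1}^k\frac{|z_j-\varrho|}{z_j}. \tag{4}$$

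We call an ordering *inward* if each $z_j$ is the smallest or the largest eigenvalue not yet used. The ordering in (4) is inward for every $\varrho$.

For an arbitrary ordering, let $\sigma_n$ be the least positive integer such that

$$\|P_k\|_\Lambda\le 2q^k\qquad(\sigma_n\le k\le n). \tag{5}$$

In [2] the left side of (5) is replaced by (4) or by a variant of it. Hence lower bounds for our $\sigma_n$ also apply to the index studied there.

For $X\subset\Lambda$ write $P_X(\lambda)=\prod_{z\in X}(1-\lambda/z)$. If $Y$ has $k+1$ points, with Lagrange polynomials $\ell_y$ $(y\in Y)$, then the condition $P(0)=1$ reads $\sum_y\ell_y(0)P(y)=1$. Therefore (cf. [9, 11])

$$P_{Y\setminus\{y\}}=\frac{\ell_y}{\ell_y(0)},\qquad \|P_{Y\setminus\{y\}}\|_Y=\frac1{|\ell_y(0)|},\qquad W_k(Y)=\Big(\sum_{y\in Y}|\ell_y(0)|\Big)^{-1}. \tag{6}$$

If $Y\subset\Lambda$ is a Fekete set, i.e. maximizes the modulus of the Vandermonde determinant, then $\|\ell_y\|_\Lambda=1$. Omitting the point with the largest $|\ell_y(0)|$ gives a $k$-point set $X$ with $\|P_X\|_\Lambda\le(k+1)W_k$.

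Our problem is the following. How small can the ratios $\|P_k\|_\Lambda/W_k$ be made for all $k$ by one ordering, and what does this imply for $\sigma_n$?

## 3 The CG polynomials as means of annihilating polynomials

Fix $e_0$, and let $w(\lambda)$ be the squared $A$-norm of its component in the eigenspace of $\lambda$. In this section we assume $w>0$ on $\Lambda$, since eigenvalues with $w(\lambda)=0$ can be deleted. Then

$$\|P(A)e_0\|_A^2=\|P\|_w^2:=\sum_{\lambda\in\Lambda}w(\lambda)P(\lambda)^2 .$$

We have $e_k=R_k(A)e_0$, where $R_k$ minimizes $\|\cdot\|_w$ over $\pi_k^1$. Thus $R_k$ is orthogonal to $V_k=\operatorname{span}\{\lambda,\dots,\lambda^k\}$, and $\|R_k\|_w>0$ for $k<n$.

Orthonormalize $\lambda,\dots,\lambda^n$ to get $\varphi_1,\dots,\varphi_n$, and form the orthogonal $n\times n$ matrix

$$U=\big(\sqrt{w(\lambda)}\,\varphi_j(\lambda)\big)_{\lambda\in\Lambda,\ 1\le j\le n},$$

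with rows in increasing order of $\lambda$. Let $U_k$ consist of its first $k$ columns. A subscript $X$ will select the rows belonging to $X$. For $|X|=k$ put

$$D_k(X)=\det (U_k)_X,\qquad p_k(X)=D_k(X)^2,$$

with $D_0(\emptyset)=1$. Each $D_k(X)$ is a nonzero multiple of a Vandermonde determinant. By the Cauchy–Binet formula, $p_k$ is a probability distribution on the $k$-point subsets of $\Lambda$.

The first proposition is a special case of the volume sampling identities [6, 7].

**Proposition 3.1** *For $1\le k<n$,*

$$\sum_{|X|=k}p_k(X)P_X=R_k,\qquad \sum_{|X|=k}p_k(X)\|P_X\|_w^2=(k+1)\|R_k\|_w^2 .$$

Proof. Let $r=(\sqrt{w(\lambda)}R_k(\lambda))_{\lambda\in\Lambda}$, so that $U_k^Tr=0$. Since $R_k-P_X\in V_k$ and $P_X$ vanishes on $X$, we have

$$P_X=R_k-\sum_{j=1}^kc_j(X)\varphi_j,\qquad (U_k)_X\,c(X)=r_X .$$

Let $U_k^{(j)}$ be $U_k$ with column $j$ replaced by $r$. Cramer's rule and the Cauchy–Binet formula give

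$$\sum_Xp_k(X)c_j(X)=\sum_X\det(U_k)_X\,\det(U_k^{(j)})_X=\det\big(U_k^TU_k^{(j)}\big)=0,$$

because column $j$ of the last matrix is zero. This proves the first identity.

Next let $B=[U_k,\ r]$, so that $\det B^TB=\|R_k\|_w^2$. Replacing $r$ by $r-U_kc(X)$ does not change the minors of order $k+1$. The new column has the entries $\sqrt{w(\lambda)}P_X(\lambda)$, which vanish on $X$. Hence

$$\big(\det B_{X\cup\{y\}}\big)^2=p_k(X)\,w(y)P_X(y)^2\qquad(y\notin X).$$

Now sum over all pairs $(X,y)$. Each set of $k+1$ points occurs $k+1$ times, so the left sides add up to $(k+1)\det B^TB$. ∎

The second proposition is a special case of the theorem of Lyons [12].

**Proposition 3.2** *For $0\le k<n$ there is a random pair $(X,Y)$ with distributions $p_k$ and $p_{k+1}$ such that $X\subset Y$.*

Proof. For a family $\mathcal G$ of $(k+1)$-point sets, let $\partial\mathcal G$ be the family of all their $k$-point subsets. By the weighted form of Hall's theorem (max-flow min-cut), it suffices to show that

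$$p_{k+1}(\mathcal G)\le p_k(\partial\mathcal G)\qquad\text{for all }\mathcal G. \tag{7}$$

Let $u$ be column $k+1$ of $U$. For a function $f$ on the $k$-point sets define

$$(Tf)(Y)=\sum_{y\in Y}(-1)^{\#\{z\in Y:\ z>y\}}\,u(y)\,f(Y\setminus\{y\}),\qquad |Y|=k+1 .$$

For a set $J$ of column indices, let $D_J(X)$ be the minor of $U$ with rows $X$ and columns $J$. By the Cauchy–Binet formula, the functions $D_J$ with $|J|=k$ form an orthonormal basis for the Euclidean inner product, and likewise for $|J|=k+1$. Laplace expansion along the last column shows that $TD_J=\pm D_{J\cup\{k+1\}}$ if $k+1\notin J$, and $TD_J=0$ otherwise. Thus $\|T\|\le1$ and $TD_k=D_{k+1}$.

The values of $Tf$ on $\mathcal G$ depend only on the values of $f$ on $\partial\mathcal G$. Therefore

$$p_{k+1}(\mathcal G)=\|1_{\mathcal G}\,T(1_{\partial\mathcal G}D_k)\|^2\le\|1_{\partial\mathcal G}D_k\|^2=p_k(\partial\mathcal G),$$

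which is (7). ∎

**Theorem 3.1** *For every $\Lambda$ and every $w>0$ there is a random ordering of $\Lambda$ whose polynomials (2) satisfy*

$$\mathbb E\,P_k=R_k,\qquad \mathbb E\,\|P_k\|_w^2=(k+1)\|R_k\|_w^2\qquad(k=1,\dots,n-1). \tag{8}$$

*The factor $k+1$ is best possible: on every spectrum with $k+1$ points there is a $w$ for which all orderings give $\|P_k\|_w^2=(k+1)\|R_k\|_w^2$.*

Proof. Use the conditional distributions of $Y$ given $X$ in Proposition 3.2 as the transition probabilities of a Markov chain $\emptyset=X_0\subset X_1\subset\dots\subset X_n=\Lambda$. Then $X_k$ has distribution $p_k$. Let $z_k$ be the point of $X_k\setminus X_{k-1}$. We have $P_k=P_{X_k}$, and (8) follows from Proposition 3.1.

If $n=k+1$, take $w(y)=\ell_y(0)^2$. By (6), every annihilating polynomial of degree $k$ has $w$-norm 1. Minimizing $\sum_y(\ell_y(0)P(y))^2$ subject to $\sum_y\ell_y(0)P(y)=1$ gives $\|R_k\|_w^2=1/(k+1)$. ∎

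**Remark 3.1** The Richardson iteration $y_k=y_{k-1}+z_k^{-1}(b-Ay_{k-1})$ with $y_0=x_0$ has the errors $P_k(A)e_0$. By (8), its mean trajectory is exactly the CG trajectory.

**Example.** Let $\Lambda=\{1,2,3\}$ and $w(\lambda)=\lambda^{-2}$. Take the orderings $(1,3,2)$, $(3,1,2)$, $(2,1,3)$, $(2,3,1)$ with probabilities $\frac13,\frac13,\frac16,\frac16$. The means of $P_1$ and $P_2$ are the CG polynomials $1-\frac{11}{18}\lambda$ and $1-\frac{23}{18}\lambda+\frac13\lambda^2$, whose squared norms are $\frac{13}{54}$ and $\frac1{54}$. The mean squared norms of $P_1$ and $P_2$ are $\frac{26}{54}$ and $\frac3{54}$.

## 4 Estimates on the whole spectrum

To obtain estimates that do not depend on $e_0$, we apply Theorem 3.1 with special weights. The Kiefer–Wolfowitz theorem [10] gives, for each $N$, a probability distribution $\nu_N$ on $\Lambda$ such that

$$\|P\|_\Lambda^2\le(N+1)\|P\|_{\nu_N}^2\qquad(\deg P\le N). \tag{9}$$

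Indeed, let the entries of the vector $v(\lambda)$ form a basis of these polynomials as functions on $\Lambda$, and let $N'\le N+1$ be its length. Choose $\nu_N$ to maximize $\det G$, where $G=\sum_\lambda\nu(\lambda)v(\lambda)v(\lambda)^T$. Differentiation towards the point mass at $\lambda$ gives $v(\lambda)^TG^{-1}v(\lambda)\le N'$, and (9) follows from the Cauchy–Schwarz inequality.

We also note that $\|R_k\|_w\le W_k$ whenever $w$ is a probability distribution.

### 4.1 Random orderings: the best constant

**Theorem 4.1** *(a) For every $\Lambda$ and $1\le N<n$ there is a random ordering, depending only on $\Lambda$ and $N$, such that*

$$\big(\mathbb E\,\|P_k\|_\Lambda^2\big)^{1/2}\le\sqrt{(N+1)(k+1)}\;W_k\le(N+1)W_k\qquad(k=1,\dots,N).$$

*(b) For every $N\ge1$ and $C<N+1$ there is a spectrum of $N+1$ positive numbers on which every ordering gives $\|P_N\|_\Lambda>C\,W_N$.*

Proof. (a) Apply Theorem 3.1 with $w=(1-\delta)\nu_N+\delta/n$, where $0<\delta<1$. By (8) and (9),

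$$\mathbb E\,\|P_k\|_\Lambda^2\le\frac{(N+1)(k+1)}{1-\delta}\,W_k^2\qquad(k\le N).$$

The probability distributions on the $n!$ orderings form a compact set, so we may let $\delta\to0$ along a subsequence.

(b) By (6), it suffices to make the $N+1$ numbers

$$\frac1{|\ell_y(0)|}=\prod_{z\in\Lambda\setminus\{y\}}\Big|1-\frac yz\Big|\qquad(y\in\Lambda) \tag{10}$$

asymptotically equal. Let $s=\lfloor(N+1)/2\rfloor$ and

$$\delta_i=\prod_{1\le l\le s,\ l\ne i}(1-i/l)^{-2}\qquad(i=1,\dots,s),$$

and let $\eta\to0+$.

If $N$ is odd, let $\Lambda$ consist of the pairs $\{i,\ i+\eta\, i\delta_i\}$. For $y$ in pair $i$, its partner contributes $\eta\delta_i(1+o(1))$ to (10), and the other pairs contribute $\delta_i^{-1}(1+o(1))$. So all the numbers (10) are $\eta(1+o(1))$.

If $N$ is even, let $\Lambda$ consist of the point $\eta$ and the pairs $\{i,\ i+\eta\delta_i\}$. For $y$ in pair $i$, the partner, the other pairs and the point $\eta$ contribute asymptotically $\eta\delta_i/i$, $\delta_i^{-1}$ and $i/\eta$, respectively. So (10) tends to 1. It also tends to 1 for $y=\eta$. ∎

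### 4.2 One ordering for all steps

For $2^{i-1}\le k<2^i$ put $L_k=i(i+1)$. Then $L_k\le(2+\log_2k)^2$ and

$$\sum_{k\ge1}\frac1{kL_k}\le\sum_{i\ge1}\frac1{i(i+1)}=1. \tag{11}$$

**Theorem 4.2** *Every finite set $\Lambda\subset(0,\infty)$ has an ordering such that*

$$W_k\le\|P_k\|_\Lambda\le k\sqrt{2(k+1)}\,L_k\,W_k\qquad(k=1,\dots,n). \tag{12}$$

Proof. For $k=n$ all three terms vanish. Define the probability distribution

$$w=\sum_{i\ge1}\frac{\nu_{2^i-1}}{i(i+1)} .$$

It is positive on $\Lambda$, because for $2^i\ge n$ inequality (9) applies to the Lagrange polynomials of $\Lambda$. If $2^{i-1}\le k<2^i$ and $\deg P\le k$, then (9) gives

$$\|P\|_\Lambda^2\le2^i\,i(i+1)\|P\|_w^2\le2kL_k\|P\|_w^2 .$$

Hence the random ordering of Theorem 3.1 satisfies $\mathbb E\|P_k\|_\Lambda^2\le2k(k+1)L_kW_k^2$. By (11), the random variable

$$Z=\sum_{k=1}^{n-1}\frac{\|P_k\|_\Lambda^2}{2k^2(k+1)L_k^2\,W_k^2}$$

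has mean at most 1. Choose an ordering with $Z\le1$. Then each term of $Z$ is at most 1, which is the upper bound in (12). The lower bound is the definition of $W_k$. ∎

In particular, the average convergence factors satisfy $\|P_k\|_\Lambda^{1/k}=\big(1+O(k^{-1}\log k)\big)W_k^{1/k}$ as $k\to\infty$, uniformly over all spectra.

**Remark 4.1** By Theorem 4.1(b), the factor in (12) cannot be replaced by anything smaller than $k+1$. We do not know the best exponent of $k$ between $1$ and $3/2$. The inequality $Z\le1$ does show that the root mean square of $\|P_k\|_\Lambda/W_k$ over a block $2^{i-1}\le k<2^i\le n$ is at most $2^{i+1}i(i+1)$. So the loss at most steps is $O(k\log^2k)$.

The result extends to operators in Hilbert space.

**Corollary 4.1** *Every infinite compact set $S\subset(0,\infty)$ contains a sequence $z_1,z_2,\dots$, repetitions allowed, for which (12) holds on $S$ for all $k\ge1$.*

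Proof. Take finite sets $\Lambda_1\subset\Lambda_2\subset\cdots\subset S$ with dense union, and order each of them by Theorem 4.2. Along a diagonal subsequence the $j$th points converge to some $z_j\in S$, for every $j$. Since $W_k(\Lambda_l)\le W_k(S)$, the limit polynomials obey the upper bound at every point of the union, and hence on $S$. ∎

## 5 Lower bounds for the usual orderings

### 5.1 Inward orderings

Suppose that the $k$ smallest eigenvalues are at most $a$ and the $k$ largest are at least $b$, where $a<b$. In an inward ordering each of $z_1,\dots,z_k$ belongs to one of these two groups. Therefore

$$|P_k(\lambda)|\ge\Big(\min\Big\{\frac\lambda a-1,\ 1-\frac\lambda b\Big\}\Big)^k\qquad(a\le\lambda\le b). \tag{13}$$

**Proposition 5.1** *For every $k\ge3$ and $C>0$ there is a spectrum on which all inward orderings give $\|P_k\|_\Lambda>C\,W_k$.*

Proof. Let $\Lambda$ consist of $3/2$ and the points $1-j\varepsilon$ and $3+j\varepsilon$ $(0\le j<k)$. By (13), $|P_k(3/2)|\ge2^{-k}$. The cubic with the roots $1$, $3/2$, $3$ shows that $W_k=O(\varepsilon)$ as $\varepsilon\to0$. ∎

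### 5.2 The greedy ordering

The natural remedy is to let $z_{k+1}$ be a point of the spectrum where $|P_k|$ is largest, or equivalently where $\prod_{j\le k}|\lambda-z_j|$ is largest. This is a *Leja ordering*. We allow any first point and any way of breaking ties.

For a finite set $\Gamma\subset\mathbf R$ and $y\in\Gamma$, write $\omega_\Gamma(y)=\prod_{z\in\Gamma\setminus\{y\}}|y-z|$.

**Proposition 5.2** *For each $s\ge3$ there is a set $\Gamma=\Gamma_s$ of $2s$ real numbers such that the last point $y$ of every Leja ordering satisfies*

$$\omega_\Gamma(y)>(3/2)^{s-2}\min_{z\in\Gamma}\omega_\Gamma(z).$$

Proof. Let $N=s-1$ and $a_d=\prod_{l=1}^d\big(1-(-\tfrac12)^l\big)$, with $a_0=1$. We have $a_1=3/2$ and $(1-2^{-2l})(1+2^{-2l-1})<1$ for $l\ge1$. Hence $a_N<3/2$, and we can choose $0<r<3/2$ with $r^N/a_N>(3/2)^{s-2}$.

For $j=0,\dots,N$ let

$$t_j=(-2)^j,\qquad g_j=\frac{r^j\,2^{-j(j-1)/2}}{a_j},\qquad \delta_j=\frac{g_j}{\prod_{l\ne j}|t_j-t_l|}.$$

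Let $\Gamma$ consist of the pairs $\{t_j,\ t_j+\varepsilon\delta_j\}$, with $\varepsilon>0$ small.

The product of the distances from a point to those already chosen is $O(\varepsilon)$ if its pair has been visited, and is bounded away from zero otherwise. So the first $s$ Leja points visit each pair once.

Suppose that after this the pairs $0,\dots,i-1$ have been completed. At the remaining point of a pair $j\ge i$, the product of distances is $\varepsilon v_{ij}(1+o(1))$, where

$$v_{ij}=g_j\prod_{l<i}|t_j-t_l|=g_j\,2^{ij}\frac{a_j}{a_{j-i}}=\frac{r^j\,2^{ij-j(j-1)/2}}{a_{j-i}} .$$

With $d=j-i$ we get

$$\frac{v_{i,j+1}}{v_{ij}}=\frac{r\,2^{-d}}{1-(-\frac12)^{d+1}} .$$

This equals $2r/3$ for $d=0$ and $d=1$, and is at most $4r/15$ for $d\ge2$. It is always less than 1, so pair $i$ is completed next.

By induction, the last point $y$ lies in pair $N$. As $\varepsilon\to0$,

$$\omega_\Gamma(y)\sim\varepsilon v_{NN}=\varepsilon\,r^N2^{N(N+1)/2},\qquad \omega_\Gamma(t_0)\sim\varepsilon\prod_{l=1}^N|t_l-t_0|=\varepsilon\,a_N2^{N(N+1)/2}.$$

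The quotient tends to $r^N/a_N>(3/2)^{s-2}$. ∎

**Theorem 5.1** *(a) For every odd $k\ge5$ there is a spectrum of $k+1$ points in $[1,2]$ on which every Leja ordering gives*

$$\|P_k\|_\Lambda>(3/2)^{(k-3)/2}\,W_k .$$

*(b) There is a compact set $S\subset[1,2]$ with a single accumulation point on which every Leja sequence satisfies*

$$\limsup_{k\to\infty}\Big(\frac{\|P_k\|_S}{W_k(S)}\Big)^{1/k}\ge\sqrt{3/2}.$$

The set in (b) is the spectrum of a compact perturbation of a multiple of the identity. For the sequence of Corollary 4.1, the same limit equals 1.

Proof. Take a finite set $\Lambda\subset(1,2)$, a point $c\in\Lambda$ and $s\ge3$. Put

$$\Lambda'=(\Lambda\setminus\{c\})\cup(c+\varepsilon\Gamma_s),\qquad k=|\Lambda'|-1=|\Lambda|+2s-2 .$$

For small $\varepsilon$, a Leja ordering of $\Lambda'$ does not take a second point of the cluster $c+\varepsilon\Gamma_s$ until $\Lambda\setminus\{c\}$ is exhausted. On the cluster, the product of the distances to $\Lambda\setminus\{c\}$ tends to a positive constant. There are only finitely many orderings, so for small $\varepsilon$ the ordering induced on $\Gamma_s$ is a Leja ordering.

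For $y=c+\varepsilon t$ with $t\in\Gamma_s$, we have

$$\|P_{\Lambda'\setminus\{y\}}\|_{\Lambda'}=(K+o(1))\,\varepsilon^{2s-1}\omega_{\Gamma_s}(t),$$

where $K>0$ does not depend on $t$. Each of these norms is an upper bound for $W_k(\Lambda')$. By Proposition 5.2, for small $\varepsilon$ every Leja ordering of $\Lambda'$ satisfies

$$\|P_k\|_{\Lambda'}>(3/2)^{s-2}\,W_k(\Lambda'). \tag{14}$$

The choice $\Lambda=\{3/2\}$ gives (a).

For (b), we first note that (14), with the same $k$, remains true for every Leja sequence of every compact set close enough to $\Lambda'$ in the Hausdorff distance. Otherwise there are sets $S_l\to\Lambda'$ with Leja sequences that violate it. Along a subsequence their first $k+1$ points converge. The limits satisfy the Leja conditions on $\Lambda'$, so they are distinct and form a Leja ordering of $\Lambda'$. The norms of the polynomials $P_k$ converge, and $\limsup W_k(S_l)\le W_k(\Lambda')$. This contradicts (14).

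Now start from $\Lambda_0=\{3/2\}$ and repeat the construction. To obtain $\Lambda_i$ from $\Lambda_{i-1}$, take $c$ in the most recently inserted cluster and $s=s_i\ge3i|\Lambda_{i-1}|$. Let $k_i=|\Lambda_i|-1$, and let $\beta_i>0$ be a Hausdorff distance from $\Lambda_i$ within which (14) persists; put $\beta_0=1$. Choose $\varepsilon$ at stage $i$ so small that the new cluster lies in $(1,2)$ and within $2^{-i}\min_{l<i}\beta_l$ of $c$.

The sets $\Lambda_i$ converge to a compact set $S$, whose only accumulation point is the limit of the centres $c$. Since $S$ lies within $\beta_i$ of $\Lambda_i$, inequality (14) holds on $S$ with $k=k_i$ and $s=s_i$ for all $i\ge1$. Finally, $s_i/k_i\to1/2$. ∎

## 6 Estimates for continuously distributed eigenvalues

We return to the index $\sigma_n$ defined by (5).

**Assumption 6.1:** there is a continuous, strictly increasing function $d$ from $[0,1]$ onto $[m,M]$, with $m>0$, such that the eigenvalues are

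$$\lambda_j=d\Big(\frac{j-1}{n-1}\Big)\qquad(j=1,\dots,n).$$

This corresponds to the setting of [2, Section 6] for spectra without gaps. The sample points are shifted so that $m$ and $M$ do not depend on $n$.

**Theorem 6.1** *Let Assumption 6.1 hold.*

*(a) There is $c>0$, depending only on $d$, such that for all large $n$ every inward ordering has $\sigma_n>cn$.*

*(b) If $d(t)\ge m+\gamma t$ on $[0,1]$ for some $\gamma>0$, then the orderings of Theorem 4.2 have $\sigma_n=o(n)$.*

Proof. (a) Since $(M-m)/(M+m)>q$, we can choose $0<c<1/2$ and $q'>q$ such that $a=d(c)$ and $b=d(1-c)$ satisfy $(b-a)/(b+a)>q'$. Inequality (13) applies with $k=\lfloor cn\rfloor$. The minimum in (13) equals $(b-a)/(b+a)$ at $\lambda=2ab/(a+b)$, so it exceeds $q'$ on a fixed interval. For large $n$ this interval contains an eigenvalue, and then $\|P_k\|_\Lambda\ge(q')^k>2q^k$. Thus $\sigma_n\ge k+1>cn$.

(b) Fix $0<\varepsilon<1$. We show that there is $c'>0$ such that, for large $n$,

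$$W_k\le2q^ke^{-c'k}\qquad(\varepsilon n\le k\le n). \tag{15}$$

The exponential absorbs the factor in (12), so $\sigma_n\le\varepsilon n+1$ for large $n$, as required. Gains of the form (15) are known from potential theory [5]; we give an elementary argument.

The zeros of $C_k$ are $t_j=m+(M-m)\sin^2\frac{(2j-1)\pi}{4k}$. For a fixed $0<\eta\le1/2$ let $s=\lfloor\eta k\rfloor$ and $\Delta=t_s-m$. Then $\Delta\le3(M-m)\eta^2$, and $\Delta$ has a positive limit as $k\to\infty$. The number $h$ of eigenvalues in $[m,m+\Delta)$ satisfies

$$h\le1+\frac{n\Delta}\gamma\le1+\frac{3(M-m)\eta^2k}{\gamma\varepsilon}.$$

So we can fix $\eta$ so small that $\Delta\le m/4$ and $h\le s/8$ for all large $n$.

Write $t_j=m+\tau_j\Delta$ for $j\le s$. Convexity of $\sin^2$ on $[0,\pi/4]$ gives $\tau_j\le(2j-1)/(2s-1)$. Hence $\tau:=\sum_{j\le s}\tau_j\le(s+1)/2\le5s/8$ for $s\ge4$. Define

$$F(\lambda)=\prod_{j=1}^s(\lambda-t_j),\qquad G(\lambda)=(\lambda-m-\Delta)^{s-h}\prod_{j=1}^h(\lambda-\lambda_j).$$

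For $\lambda>m+\Delta$ we have $\lambda-t_j=(1-\tau_j)(\lambda-m)+\tau_j(\lambda-m-\Delta)$. The weighted arithmetic–geometric mean inequality and $\tau\le s-h$ give

$$F(\lambda)\ge(\lambda-m)^{s-\tau}(\lambda-m-\Delta)^{\tau}\ge(\lambda-m)^h(\lambda-m-\Delta)^{s-h}\ge G(\lambda)\ge0 .$$

Therefore the polynomial $H=C_kG/F$, of degree $k$, is bounded in modulus by $2q^k$ on $[m+\Delta,M]$. It vanishes at the remaining eigenvalues. Using $\ln(1+u)\ge7u/8$ for $0\le u\le1/4$, we find

$$\ln|H(0)|\ge(s-h)\ln\Big(1+\frac\Delta m\Big)-\tau\frac\Delta m\ge\Big(\frac{49}{64}-\frac58\Big)\frac{s\Delta}m\ge\frac{s\Delta}{8m}.$$

Inserting $H/H(0)$ in (1) proves (15). ∎

**Example:** *Linear and symmetric power order distributions.* Let

$$d(t)=\varrho+R\,\operatorname{sign}(2t-1)\,|2t-1|^\alpha,\qquad 0<R<\varrho,\quad\alpha>0.$$

Since $d'(0)>0$ and $d$ is strictly increasing, both parts of Theorem 6.1 apply. For $\alpha=1$ the bound $\sigma_n\le c_0n$ is given in [2]. By (a), no choice of the centre and no sharper estimate of $\|P_k\|_\Lambda$ can improve its order. By (b), reordering the same roots gives $\sigma_n=o(n)$ for all these $\alpha$, $R$ and $\varrho$, without the integral conditions of [2].

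## 7 Conclusions

With a suitable ordering, annihilating polynomials reproduce the worst-case CG convergence curve of any spectrum up to a factor $O(k^{3/2}\log^2k)$, and a factor $k+1$ is in general unavoidable. For random orderings the constants are exact. Inward orderings and the greedy ordering admit no polynomial bound, and on continuous distributions the inward orderings cannot detect the superlinear phase before a fixed fraction of $n$ steps.

Two questions remain open. One is the best exponent in (12), which lies between $1$ and $3/2$. The other is whether a good ordering can be computed efficiently, since our proof obtains it from flow problems of exponential size.
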